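\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PT}{\mathcal P_{n,H,\delta}}

\title{A Short Proof That Gradient Descent Finds Global Minima for Deep Neural Networks of Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawaguchi and Huang showed that gradient descent reaches a global minimum of the training loss for deep neural networks whose size is linear in the number $n$ of samples, up to logarithmic factors. This paper gives a short, self-contained proof of their theorem. One limit on the real line shows that the random features are linearly independent, one moment recursion fixes the learning rate, and one telescoping inequality bounds both the running time and the iterates. The proof never estimates the distance between two inputs. It therefore covers datasets with arbitrarily close or repeated inputs and allows any widths below the last hidden layer. It also removes every factor of $\log n$ from the number of parameters.
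\end{abstract}

\section{Introduction}

A network with about $n$ hidden neurons can interpolate $n$ data points \cite{pinkus}. Whether gradient descent finds the interpolating parameters is a separate question, and the early answers for deep networks asked for a size that is a high power of $n$ \cite{allenzhu,du}. Kawaguchi and Huang \cite{kh} formalized the question as \emph{probable trainability}. Their main theorem states that a size linear in $n$, up to logarithmic factors, is enough.

Their proof sets the learning rate of the hidden layers to zero, which leaves a convex problem in the output layer. Two facts about the outputs of the last hidden layer, or \emph{features}, are then needed. The features must be linearly independent, so that the convex problem attains the global minimum. Their norms must be bounded, so that one learning rate serves all datasets. In \cite{kh}, both facts rest on a concentration analysis that compares all norms and all pairwise distances, layer by layer, with their infinite-width limits. The resulting separation of the data is used to build a diagonally dominant feature matrix. This step assumes $\|x_i-x_j\|_2^2\ge\gamma$ and needs widths that depend on $\gamma$, although the theorem is stated for all datasets.

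Linear independence is also known without any separation. Nguyen and Hein \cite[Lemmas 4.3 and 4.4]{nh} prove it for analytic increasing activations that are bounded or satisfy certain tail conditions. They treat the two cases separately, the second through the permutation expansion of a determinant. Holzm\"uller \cite[Appendix H]{holz} covers all analytic nonpolynomial activations, using propagation lemmas for the lower layers and a further argument for the last one. These results do not supply a learning rate, so combining them with \cite{kh} still leaves the concentration analysis of the norms. Table~\ref{tab} compares the arguments.

\begin{table}[t]
\centering
\caption{How the two facts about the features are obtained.}
\label{tab}
\begin{tabular}{@{}lp{0.37\columnwidth}p{0.34\columnwidth}@{}}
\toprule
Reference & Linear independence & Bound on the norms\\
\midrule
\cite{nh} & determinant asymptotics, in two cases & not treated\\
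\midrule
\cite{holz} & propagation lemmas and a last-layer argument & not treated\\
\midrule
\cite{kh} & concentration of distances, diagonal dominance & concentration around the infinite-width limit\\
\midrule
this paper & one scalar limit & one moment recursion\\
\bottomrule
\end{tabular}
\end{table}

In this paper, we keep the reduction of \cite{kh} to the output layer and dispense with the concentration analysis. For independence, we pass the data through one neuron per layer, which orders them on a line, and we refute any linear relation at its rightmost point. For the norms, we observe that only their average over the dataset matters. A moment of this average is bounded by the same moment for a single input, so no union bound over samples, pairs or layers is taken. This is why $\log n$ disappears.

The tools have precedents. The reduction to a single choice of weights by analyticity is used in \cite{nh,kh}, and \cite{nh} also keeps inputs distinct by monotonicity. Projecting on a line and arguing by duality follows Pinkus \cite[Theorem 5.1]{pinkus}. Our limit is a one-sided, finite version of Cybenko's argument \cite[Lemma 1]{cybenko}. Hanin and Rolnick \cite{hr} showed that reciprocal widths govern the fluctuations of the norms in ReLU networks. The convex analysis is standard \cite[Section 2.1]{nesterov}. None of these results is assumed below.

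\section{Preliminaries}

We work in the setting of \cite{kh}. An architecture with $H$ hidden layers is given by widths $m_1,\dots,m_H\ge1$, with $m_0=m_x$ and $m_{H+1}=m_y$. On an input $x^{(0)}=x\in\R^{m_x}$, it computes
\begin{align*}
x^{(l)}&=\frac{1}{\sqrt{m_l}}\,\sigma\bigl(W^{(l)}x^{(l-1)}+b^{(l)}\bigr),\quad 1\le l\le H,\\
f(x,\theta)&=W^{(H+1)}x^{(H)}+b^{(H+1)},
\end{align*}
where $\sigma$ acts on each coordinate. The vector $\theta$ lists the $\sum_{l=1}^{H+1}m_l(m_{l-1}+1)$ entries of the matrices $\bar W^{(l)}=[W^{(l)},b^{(l)}]$. Its initial value $\theta^0$ has independent entries, $\mathcal N(0,c_w)$ for weights and $\mathcal N(0,c_b)$ for biases, with constants $c_w,c_b>0$. For a dataset $\{(x_i,y_i)\}_{i=1}^n$ and a function $h:\R^{m_x}\to\R^{m_y}$, put
\[
L(h)=\frac1n\sum_{i=1}^n\ell(h(x_i),y_i),\qquad J(\theta)=L(f(\cdot,\theta)).
\]

\begin{assumption}\label{a:loss}
Each $\ell_i=\ell(\cdot,y_i)$ is nonnegative, convex and differentiable, with a $\zeta$-Lipschitz gradient.
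\end{assumption}

\begin{assumption}\label{a:act}
The activation $\sigma$ is real analytic, increasing and $1$-Lipschitz, and $\sigma_-=\lim_{u\to-\infty}\sigma(u)$ is finite.
\end{assumption}

A constant function does not count as increasing. By analyticity, $\sigma$ is then constant on no interval, so it is strictly increasing.

Write $u_+=\max(u,0)$. Since $\sigma_-\le\sigma(u)\le\sigma(0)+u_+$, we can fix $a,\rho\ge0$, depending only on $\sigma$, such that
\begin{equation}\label{e:growth}
\sigma(u)^2\le a+\rho\,u_+^2\quad\text{for all }u\in\R.
\end{equation}
The squared norms of the layers will be measured against the numbers
\begin{equation}\label{e:q}
q_0=1,\qquad q_l=a+\frac{\rho}{2}(c_wq_{l-1}+c_b).
\end{equation}

For a random variable $X$, let $\|X\|_{L^k}=(\E|X|^k)^{1/k}$. Apart from textbook inequalities, the proof of the main theorem uses one outside fact: \emph{a real analytic function on $\R^p$ that is not identically zero vanishes only on a Lebesgue null set} \cite{mityagin}.

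\section{Main Trainability Results}

We recall the notion of trainability from \cite{kh} and then state the theorem with explicit constants.

\subsection{Problem formalization}

Let $\mathcal F_d^H$ consist of the architectures with $H$ hidden layers and at most $d$ parameters. Let $\mathcal S_n$ consist of the datasets of size $n$ with $\|x_i\|_2=1$ and $y_i\in[-1,1]^{m_y}$. For $S\in\mathcal S_n$, let $\mathcal L_S^\zeta$ consist of the functionals $L$ that satisfy Assumption~\ref{a:loss} and have a minimizer $f^*$ among all functions $\R^{m_x}\to\R^{m_y}$.

Gradient descent is the iteration $\theta^{t+1}=\theta^t-\eta\odot\nabla J(\theta^t)$, where $\eta$ holds one learning rate per parameter and $\odot$ is the entrywise product. Let $\mathcal W_l^*$ be the set of minimizers of $J$ over $\bar W^{(l)}$ when the other layers keep their initial values, and put
\[
c_r=\max_{1\le l\le H+1}\ \inf_{\bar W\in\mathcal W_l^*}\bigl\|\bar W-(\bar W^{(l)})^0\bigr\|_F^2 .
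\]

\begin{definition}[\cite{kh}]\label{def}
$\PT(d)$ is true if, for every $\zeta>0$, there are $f\in\mathcal F_d^H$ and $\eta$ with the following property. For all $S\in\mathcal S_n$ and $L\in\mathcal L_S^\zeta$, there is $c_\theta\in\R$ such that, for every $\epsilon>0$, with probability at least $1-\delta$ over $\theta^0$, some $t=O(c_r\zeta/\epsilon)$ satisfies
\begin{equation}\label{e:goal}
J(\theta^t)\le L(f^*)+\epsilon\quad\text{and}\quad\|\theta^t\|_2^2\le c_\theta .
\end{equation}
\end{definition}

Thus $f$ and $\eta$ are chosen before the data, and $c_\theta$ before the initialization. We take $\delta<1$, since the requirement is void otherwise.

\subsection{Analysis}

\begin{theorem}\label{thm}
Let $n\ge1$, $H\ge2$, $0<\delta<1$ and $k=\lceil\log(2/\delta)\rceil$. Then $\PT(d)$ is true whenever
\begin{equation}\label{e:d}
d\ge2\bigl((n+m_xH+H^3k)\,k+nm_y\bigr),
\end{equation}
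and \eqref{e:goal} is reached at a time
\begin{equation}\label{e:t}
t\le 8e^4(1+q_H)\Bigl(1+\frac{3k}{n}\Bigr)\frac{c_r\zeta}{\epsilon}.
\end{equation}
\end{theorem}

Put $\Lambda=\log(Hn^2/\delta)$. Since $k\le2\log(2/\delta)\le2\Lambda$, condition \eqref{e:d} holds as soon as
\[
d\ge8\bigl((n+m_xH^2+H^5\Lambda)\Lambda+nm_y\bigr).
\]
Hence Theorem~\ref{thm} contains \cite[Theorem 1]{kh}, with universal constant $8$. The factor $1+3k/n$ is at most $4$ unless $\delta<2e^{-n}$. Both it and $1+q_H$ have counterparts inside the $O(\cdot)$ of \cite{kh}, as the Appendix explains. As in \cite{kh}, the time is measured in terms of $c_r$, which can be large.

\begin{remark}\label{rem}
The proof applies to every architecture with $H\ge1$ and $m_H\ge n-1$, and gives $t\le2Bc_r\zeta/\epsilon$ with
\begin{equation}\label{e:B}
B=e\,(1+q_H)\prod_{l=1}^H\Bigl(1+\frac{3k}{m_l}\Bigr).
\end{equation}
Since $B$ decreases with the widths, \eqref{e:t} also holds for the wider networks used in \cite{kh}. For $H=1$ and $m_1=n$, we recover \cite[Remark 1]{kh} with at most $2n(m_x+m_y)$ parameters. For $n,H\ge2$, the widths $1,\dots,1,n-1$ use only
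\[
nm_y+2n+m_x+2H-5
\]
parameters. For these widths, $B$ has a worse dependence on $H$ and $\delta$, but it is still bounded in $n$.
\end{remark}

The term $nm_y$ cannot be lowered. Kawaguchi and Huang deduce this from a quantitative bound on the parameter norm \cite[Theorem 2]{kh}. We do not reprove that bound, but its consequence for trainability has a direct proof.

\begin{proposition}[{cf.\ \cite[Corollary 1]{kh}}]\label{prop}
If $m_x\ge2$, $0<\delta<1$ and $d<nm_y$, then $\PT(d)$ is false.
\end{proposition}

For fixed $H$, $\delta$ and $m_x\ge2$, the least trainable size is therefore of order $nm_y$, with no logarithmic gap.

\section{Proofs of Trainability}

\subsection{Proof of Theorem \ref{thm}}

Let $z_i=[(x_i^{(H)})^\top,1]^\top$ be the feature vector of $x_i$, so that $f(x_i,\theta)=\bar W^{(H+1)}z_i$. The first lemma shows that the output layer alone can fit any values.

\begin{lemma}\label{l:rank}
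If $x_1,\dots,x_N$ are distinct and $m_H\ge N-1$, then $z_1,\dots,z_N$ are almost surely linearly independent at initialization.
\end{lemma}

\begin{proof}
The Gram determinant of the $z_i$ is analytic in $\theta$, and $\theta^0$ has a density. It is therefore enough to find one $\theta$ for which the $z_i$ are independent.

Choose $v$ outside finitely many hyperplanes, so that the numbers $v^\top x_i$ are distinct. Let every neuron of layer $1$ read only $v^\top x$, and let every later hidden neuron read only the first neuron of the preceding layer. Below layer $H$, use weight $1$ and bias $0$. As $\sigma$ is injective, layer $H$ reads distinct numbers $u_1,\dots,u_N$ on the $N$ inputs. In the matrix with rows $z_i^\top$, a neuron of layer $H$ with weight $w$ and bias $b$ contributes the column $(\sigma(wu_i+b))_{i\le N}/\sqrt{m_H}$. The last column is the all-ones vector $\mathbf 1$.

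Suppose that $\alpha\ne0$ is orthogonal to $\mathbf 1$ and to these columns for all $w,b\in\R$. Among the indices with $\alpha_j\ne0$, take the one with the largest $u_j$. Setting $b=-wu_j$ and letting $w\to+\infty$ gives
\[
0=\sum_i\alpha_i\bigl[\sigma(w(u_i-u_j))-\sigma_-\bigr]\to\alpha_j\bigl[\sigma(0)-\sigma_-\bigr].
\]
The limit is nonzero, a contradiction. So the available columns and $\mathbf 1$ span $\R^N$, and some $N-1$ of them complete $\mathbf 1$ to a basis. Assign these to $N-1$ neurons of layer $H$.
\end{proof}

The second lemma concerns a single input.

\begin{lemma}\label{l:mom}
For $\|x\|_2=1$ and any integer $k\ge1$, at initialization,
\[
\bigl\|\,\|x^{(H)}\|_2^2\,\bigr\|_{L^k}\le q_H\prod_{l=1}^H\Bigl(1+\frac{3k}{m_l}\Bigr).
\]
\end{lemma}

\begin{proof}
For $g\sim\mathcal N(0,I_m)$, put $Y_i=(g_i)_+^2$ and $Q=\sum_iY_i$. The moments $\mu_j=\E Y_i^j$ are $\mu_0=1$ and $\mu_j=(2j-1)!!/2$ for $j\ge1$, so $\mu_{j+1}\le(\frac12+3j)\mu_j$. By independence, $\E[QM]\le(\frac m2+3j)\E M$ for every monomial $M$ of degree $j$ in the $Y_i$, and hence also for $M=Q^j$. By the AM--GM inequality,
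\[
\|Q\|_{L^k}\le\prod_{j=0}^{k-1}\Bigl(\frac m2+3j\Bigr)^{1/k}\le\frac{m+3k}{2}.
\]

Now $W^{(l)}x^{(l-1)}+b^{(l)}=sg$, where $s^2=c_w\|x^{(l-1)}\|_2^2+c_b$ and $g\sim\mathcal N(0,I_{m_l})$ is independent of $s$. By \eqref{e:growth}, $\|x^{(l)}\|_2^2\le a+\rho s^2Q/m_l$. The $L^k$ norm $r_l$ of $\|x^{(l)}\|_2^2$ thus satisfies $r_0=1$ and
\[
r_l\le a+\frac\rho2(c_wr_{l-1}+c_b)\Bigl(1+\frac{3k}{m_l}\Bigr).
\]
Comparison with \eqref{e:q} gives the claim by induction.
\end{proof}

We now prove the theorem. Take any architecture with $m_H\ge n-1$, define $B$ by \eqref{e:B}, and put $\lambda=B\zeta$. Let $\eta$ equal $1/(2\lambda)$ on the output layer and $0$ elsewhere. This choice does not involve the data. Given $S$ and $L$, the features stay fixed during training, and $V=\bar W^{(H+1)}$ follows gradient descent on the convex function
\[
\bar J(V)=\frac1n\sum_{i=1}^n\ell_i(Vz_i)\ \ge\ L(f^*).
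\]

\emph{Initialization.} By Lemma~\ref{l:mom} and the triangle inequality, $Z=\frac1n\sum_i\|z_i\|_2^2$ has $\|Z\|_{L^k}\le B/e$. Markov's inequality gives
\begin{equation}\label{e:tail}
\mathbb P(Z>B)\le e^{-k}\le\delta/2 .
\end{equation}
By Lemma~\ref{l:rank}, the equations $Vz_i=f^*(x_i)$ almost surely have a solution, since a repeated input only repeats an equation. Hence $\min\bar J=L(f^*)$. Let $V^*$ be the minimizer nearest to $V^0$ and put $R=\|V^0-V^*\|_F$, so that $R^2\le c_r$. The random variable\footnote{Set $R=\infty$ when the value $L(f^*)$ is not attained. Then $R$ is measurable, because $R\le r$ means $\min_{\|\Delta\|_F\le r}\bar J(V^0+\Delta)=L(f^*)$, a closed condition on $\theta^0$.} $(\|\theta^0\|_2+2R)^2$ is almost surely finite, so it exceeds some deterministic $c_\theta$ with probability at most $\delta/2$. From now on we work on the event
\[
Z\le B,\qquad(\|\theta^0\|_2+2R)^2\le c_\theta .
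\]
It has probability at least $1-\delta$ and does not depend on $\epsilon$.

\emph{Descent.} Each $\nabla\ell_i$ is $\zeta$-Lipschitz, and $\frac1n\sum_i\|\Delta z_i\|_2^2\le B\|\Delta\|_F^2$ for every matrix $\Delta$. Therefore
\[
L(f^*)\le\bar J(V+\Delta)\le\bar J(V)+\langle\nabla\bar J(V),\Delta\rangle+\frac\lambda2\|\Delta\|_F^2 .
\]
Write $G_t=\nabla\bar J(V^t)$ and $E_t=J(\theta^t)-L(f^*)\ge0$. Taking $V=V^t$ and $\Delta=-G_t/\lambda$ gives $\|G_t\|_F^2\le2\lambda E_t$. Convexity gives $\langle G_t,V^t-V^*\rangle\ge E_t$. Since $V^{t+1}=V^t-G_t/(2\lambda)$, expanding the square yields
\[
\|V^{t+1}-V^*\|_F^2\le\|V^t-V^*\|_F^2-\frac{E_t}{2\lambda}.
\]
Thus every $V^t$ lies within $R$ of $V^*$, and so within $2R$ of $V^0$, which gives $\|\theta^t\|_2^2\le c_\theta$. Summing the same inequality gives $\sum_{t\ge0}E_t\le2\lambda R^2$. The first $t$ with $E_t\le\epsilon$ therefore satisfies
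\[
t\le2\lambda R^2/\epsilon\le2Bc_r\zeta/\epsilon .
\]

\emph{Widths.} Take $m_l=Hk$ for $1\le l\le H-2$, $m_{H-1}=k$ and $m_H=n$. The product in \eqref{e:B} is at most $e^3\cdot4\cdot(1+3k/n)$, which gives \eqref{e:t}. The number of parameters is at most
\[
2\sum_{l=1}^{H+1}m_{l-1}m_l\le2\bigl(m_xHk+H^3k^2+kn+nm_y\bigr),
\]
so the architecture lies in $\mathcal F_d^H$ under \eqref{e:d}. \qed

\subsection{Proof of Proposition \ref{prop}}

This is a dimension count of a classical kind; see, e.g., \cite{ep}. Fix $f\in\mathcal F_d^H$ and $n$ distinct unit inputs. The map $\theta\mapsto(f(x_i,\theta))_{i\le n}\in\R^{nm_y}$ is smooth and has fewer than $nm_y$ variables, so its image is a null set. Choose labels in $[-1,1]^{nm_y}$ outside this image, and use the squared loss, for which $\zeta=2$. Then $L(f^*)=0$, while $J$ is continuous and positive. For any $c_\theta\ge0$, it has a positive minimum on the ball $\|\theta\|_2^2\le c_\theta$. For smaller $\epsilon$, no parameter vector satisfies \eqref{e:goal}. \qed

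\section{Conclusions}

The trainability theorem of Kawaguchi and Huang needs no quantitative information on how a random network separates its inputs. Injectivity of the activation carries the data to the last hidden layer, and a moment bound for one input determines the learning rate. In this proof, the widths of the lower layers serve only to reduce the constant in front of $c_r\zeta/\epsilon$. The geometry of the data enters through $c_r$ and $c_\theta$, which neither proof estimates. Bounding them, or allowing the hidden layers to move, calls for further arguments.

\section*{Appendix}

\subsection*{The constant in the number of iterations}

This comparison is not needed for the proofs. The constant hidden in $O(c_r\zeta/\epsilon)$ in \cite{kh} is a high-probability bound on $Z$. Our argument uses $B$ only through $\mathbb P(Z>B)\le\delta/2$, so any bound of this kind may replace \eqref{e:B}. The estimate in \cite{kh} is
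\[
1+p^{(H)}+O\Bigl(\sum_{l=1}^H\sqrt{\Lambda/m_l}\Bigr),
\]
where $p^{(0)}=1$ and $p^{(l)}=\E\sigma(\xi)^2$ for $\xi\sim\mathcal N(0,c_wp^{(l-1)}+c_b)$.

\emph{The factor $1+q_H$.} For each activation named in \cite{kh}, this factor is $O(1+p^{(H)})$ uniformly in $H$. For the sigmoid and the hyperbolic tangent, take $\rho=0$ and $a=1$, so that $q_H=1$. The softplus $\sigma(u)=\log(1+e^{\beta u})/\beta$ satisfies $0\le\sigma(u)-u_+\le e^{-\beta|u|}/\beta$. Hence $\rho=1$ is admissible in \eqref{e:growth}, and $p^{(l)}\ge(c_wp^{(l-1)}+c_b)/2$. Induction then gives
\[
q_l\le(1+2a/c_b)\,p^{(l)} .
\]
For softplus with $c_w>2$, both sequences grow exponentially. For a general $\sigma$, every $\rho>1$ is admissible with a suitable $a$, so $q_H$ can be taken bounded in $H$ whenever $c_w<2$.

\emph{The factor $1+3k/n$.} This corresponds to the term $\sqrt{\Lambda/m_H}$ above, with $m_H$ of order $n$. No bound on $Z$ avoids it in general. Indeed, for softplus, $m_H=n$ and equal inputs, a single neuron gives $Z\ge c_b\,g_+^2/n$ with $g\sim\mathcal N(0,1)$. Any $B$ with $\mathbb P(Z>B)\le\delta/2$ is then at least of order $k/n$ as $\delta\to0$. By Remark~\ref{rem}, taking $m_H=\max(n,k)$ reduces the factor to at most $4$ for every $\delta$, at the cost of replacing $n$ by $\max(n,k)$ in \eqref{e:d}.

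\begin{thebibliography}{99}

\bibitem{pinkus}
A.~Pinkus, ``Approximation theory of the MLP model in neural networks,'' \emph{Acta Numerica}, vol.~8, pp.~143--195, 1999.

\bibitem{allenzhu}
Z.~Allen-Zhu, Y.~Li, and Z.~Song, ``A convergence theory for deep learning via over-parameterization,'' in \emph{Proc. ICML}, 2019.

\bibitem{du}
S.~S. Du, J.~D. Lee, H.~Li, L.~Wang, and X.~Zhai, ``Gradient descent finds global minima of deep neural networks,'' in \emph{Proc. ICML}, 2019.

\bibitem{kh}
K.~Kawaguchi and J.~Huang, ``Gradient descent finds global minima for generalizable deep neural networks of practical sizes,'' in \emph{Proc. 57th Allerton Conference on Communication, Control, and Computing}, 2019. arXiv:1908.02419.

\bibitem{nh}
Q.~Nguyen and M.~Hein, ``The loss surface of deep and wide neural networks,'' in \emph{Proc. ICML}, 2017. arXiv:1704.08045.

\bibitem{holz}
D.~Holzm\"uller, ``On the universality of the double descent peak in ridgeless regression,'' in \emph{Proc. ICLR}, 2021. arXiv:2010.01851.

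\bibitem{cybenko}
G.~Cybenko, ``Approximation by superpositions of a sigmoidal function,'' \emph{Mathematics of Control, Signals, and Systems}, vol.~2, pp.~303--314, 1989.

\bibitem{hr}
B.~Hanin and D.~Rolnick, ``How to start training: The effect of initialization and architecture,'' in \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{mityagin}
B.~Mityagin, ``The zero set of a real analytic function,'' \emph{Mathematical Notes}, vol.~107, pp.~529--530, 2020. arXiv:1512.07276.

\bibitem{ep}
A.~Elisseeff and H.~Paugam-Moisy, ``Size of multilayer networks for exact learning: Analytic approach,'' in \emph{Advances in Neural Information Processing Systems}, 1996, pp.~162--168.

\end{thebibliography}

\end{document}
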